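\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[body={15.5cm,21cm},top=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title{A short proof of the turnpike properties for controllable\\ stochastic backward linear-quadratic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Luo stated weak and strong turnpike theorems, and the convergence of the averaged value, for stochastic backward linear-quadratic problems with constant coefficients, positive definite weights and a stabilizability condition. A scalar example shows that these hypotheses do not suffice. We add the rank condition for exact controllability and derive all three conclusions from one energy estimate, with no differential Riccati equation and no auxiliary backward equation. The added condition is sharp: under the original hypotheses, each conclusion holds for all inhomogeneous terms and terminal states if and only if the rank condition holds. The same proof covers square integrable terminal states and improves the rate for the averaged value from $T^{-1/2}$ to $T^{-1}$.
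\end{abstract}

\textbf{Key words}: turnpike property; backward stochastic differential equation; linear-quadratic control; exact controllability.

\textbf{MSC-classification}: 49N10, 93B05, 93D23, 93E20.

\section{Introduction}
Let $W$ be a one-dimensional standard Brownian motion on a complete probability space $(\Omega,\mathscr F,\mathbb P)$, with augmented natural filtration $\mathbb F=\{\mathscr F_t\}_{t\ge0}$. We study the controlled backward stochastic differential equation (BSDE)
\begin{equation}\label{state}
\left\{\begin{array}{l}
dY(t)=[AY(t)+Bu(t)+CZ(t)+b]dt+Z(t)dW_t,\quad t\in[0,T],\\
Y(T)=\xi,
\end{array}\right.
\end{equation}
with the cost
\begin{equation}\label{cost}
J_T(\xi;u)=\frac12\E\int_0^T\big[\ip{QY}{Y}+\ip{NZ}{Z}+\ip{Ru}{u}+2\ip{q}{Y}+2\ip{\bn}{Z}+2\ip{r}{u}\big]dt.
\end{equation}
The coefficients $A,C,Q,N\in\R^{n\times n}$, $B\in\R^{n\times m}$, $R\in\R^{m\times m}$, $b,q,\bn\in\R^n$ and $r\in\R^m$ are constant, and $Q,N,R$ are symmetric. The terminal state $\xi$ is $\mathscr F_T$-measurable and square integrable. Controls belong to the Hilbert space $\mathscr U_m[0,T]$ of progressively measurable $\R^m$-valued processes with $\E\int_0^T|u|^2dt<\infty$.

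\medskip
\noindent\textbf{Problem (BLQ)$_T$.} Minimize $J_T(\xi;u)$ over $u\in\mathscr U_m[0,T]$.
\medskip

We write $V_T(\xi)$ for the infimum, $\bar u_T$ for the optimal control and $(\bar Y_T,\bar Z_T)$ for its state. Backward linear-quadratic (BLQ) problems go back to Dokuchaev and Zhou \cite{DZ}. Lim and Zhou \cite{LZ} solved them for deterministic coefficients by means of Riccati equations, and Sun and Wang \cite{SW} treated random coefficients.

A turnpike property says that, away from both ends of a long time interval, the optimal solution is close to a reference that does not depend on the horizon. The \textbf{weak turnpike property} of Problem (BLQ)$_T$ is the estimate
\begin{equation}\label{weak}
|\E\bar Y_T(t)-y^*|+|\E\bar u_T(t)-u^*|\le K\big[e^{-\mu t}+e^{-\mu(T-t)}\big],\quad t\in[0,T],
\end{equation}
where $y^*,u^*$ come from a static optimization problem. The \textbf{strong turnpike property} is
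\begin{equation}\label{strong}
\E|\bar Y_T(t)-\bar Y^*(t)|^2+\E|\bar u_T(t)-\bar u^*(t)|^2\le K\big[e^{-\zeta t}+e^{-\zeta(T-t)}\big],\quad t\in[0,T],
\end{equation}
for explicit processes $\bar Y^*,\bar u^*$. In both, the positive constants must not depend on $T$.

The deterministic theory is surveyed in \cite{TZ}. For forward stochastic linear-quadratic problems, Sun, Wang and Yong \cite{SWY} identified the static problem and proved the weak property, and Sun and Yong \cite{SY} proved the strong one. Later work on forward models includes \cite{BJ,JJSY} and, in discrete time, \cite{SOFBG}. The closest work to this paper, and the only one we know on the backward problem, is that of Chen and Luo \cite{CL}. The static problem, the reference processes and the form of the three main estimates below are theirs. Their argument studies the monotonicity, the limit and the exponential convergence rate of a differential Riccati equation. It then derives weighted estimates for an auxiliary BSDE, and finally treats the mean and the fluctuation of the adjoint process separately.

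Our aim is a short proof of the main results of \cite{CL}, namely Theorems 3.4--3.6 there. These cannot be proved as printed, because all three are false under the stated hypotheses (Example \ref{ex}). What is missing is the controllability condition (H3) of Section \ref{sec-main}, which the argument of \cite{CL} uses implicitly (Remark \ref{gap}). We prove the three conclusions in full with (H3) added. We also show that each of them fails for suitable $b,q,\bn,r,\xi$ whenever the original hypotheses hold and (H3) does not. Thus the proof covers every choice of the matrices for which the theorems of \cite{CL} are true.

The proof runs as follows. The reference processes solve the same optimality system as the optimal solution, with different boundary values. The difference therefore solves a homogeneous system with constant coefficients. For that system we prove one energy estimate, with the same constant on every subinterval of $[0,T]$. On the intervals centered at a given time, the estimate is a differential inequality in the radius, and this gives the exponential decay.

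These tools have well-known deterministic ancestors. Porretta and Zuazua \cite{PZ} combined the state--adjoint pairing with observability inequalities to get bounds uniform in the horizon. Exponential decay is deduced from uniform bounds in \cite{GSS}, and from estimates on nested intervals in \cite{CLLP,EGPZ}. The rank condition (H3), and its equivalence to exact controllability, are due to Peng \cite{Peng}; see \cite{Sun} for Hautus-type criteria. Beyond standard facts on linear SDEs and BSDEs, we quote only the solvability of an algebraic Riccati equation, which is already needed to state the theorems.

Section 2 contains the optimality system and an observability inequality. The results are stated in Section 3 and proved in Section 4.

\section{Preliminaries}
We write $\mathbb S^n_+$ for the set of positive definite symmetric $n\times n$ matrices. The letter $K$ denotes a positive constant that may change from line to line. It depends only on the coefficients in \eqref{state}--\eqref{cost}, and never on $T$, $\xi$ or the time interval considered.

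All It\^o processes below have square integrable initial value, drift and diffusion on bounded intervals. Their running suprema are then square integrable. Hence their second moments are continuous, and the stochastic integrals in It\^o's formula for quadratic expressions have mean zero.

\subsection{The optimality system of the stochastic BLQ problem}
The optimality system, without its boundary conditions, is
\begin{equation}\label{OS}
\left\{\begin{array}{l}
dY=[AY+Bu+CZ+b]dt+ZdW,\\
dX=[-A^\top X+QY+q]dt+[-C^\top X+NZ+\bn]dW,\\
Ru+r=B^\top X.
\end{array}\right.
\end{equation}
The next lemma is classical (see \cite{LZ,SW}), and we include its proof.

\begin{lemma}\label{le-opt}
Let $Q,N,R$ be positive definite. Then Problem (BLQ)$_T$ has a unique optimal control, and there is a process $\bar X_T$ with $\bar X_T(0)=0$ such that $(\bar X_T,\bar Y_T,\bar Z_T,\bar u_T)$ solves \eqref{OS}.
\end{lemma}
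\begin{proof}
Equation \eqref{state} has a unique square integrable adapted solution, which is a continuous affine function of $u$ \cite{PP}. So $J_T(\xi;\cdot)$ is a continuous, uniformly convex quadratic functional, and it has a unique minimizer $\bar u_T$. Define $\bar X_T$ by the second line of \eqref{OS} and $\bar X_T(0)=0$. For $v\in\mathscr U_m[0,T]$, let $(Y^v,Z^v)$ solve \eqref{state} with control $v$ and $b=\xi=0$. The product $\ip{\bar X_T}{Y^v}$ vanishes at $0$ and at $T$, so It\^o's formula gives
\[
\E\int_0^T\big[\ip{Q\bar Y_T+q}{Y^v}+\ip{N\bar Z_T+\bn}{Z^v}+\ip{B^\top\bar X_T}{v}\big]dt=0.
\]
The derivative of the cost at $\bar u_T$ in the direction $v$ is therefore $\E\int_0^T\ip{R\bar u_T+r-B^\top\bar X_T}{v}dt$. It vanishes for every $v$, which is the third line of \eqref{OS}.
\end{proof}

We always use the continuous version $\bar u_T=R^{-1}(B^\top\bar X_T-r)$.

\subsection{Observability for SDEs}
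Let $U$ be the smallest subspace of $\R^n$ that contains the range of $B$ and is invariant under $A$ and $C$. It is spanned by the columns of $B,AB,CB,A^2B,ACB,CAB,C^2B,\dots$. The following lemma is the usual Gramian argument.

\begin{lemma}\label{le-obs}
Suppose that $U=\R^n$. If $dx=[-A^\top x+f]d\tau+[-C^\top x+g]dW$ on $[s,t]$, then
\[
\E\int_s^t|x|^2d\tau\le K\,\E|x(s)|^2+K\int_s^th\,d\tau,\qquad\text{where } h=\E\big[|B^\top x|^2+|f|^2+|g|^2\big].
\]
\end{lemma}
\begin{proof}
Let $d\Phi=-A^\top\Phi\,d\tau-C^\top\Phi\,dW$ with $\Phi(0)=I_n$. We first check that $G=\E\int_0^1\Phi^\top BB^\top\Phi\,d\tau$ is positive definite. Suppose $\ip{G\eta}{\eta}=0$. The vectors $w$ such that $\ip{w}{\Phi\eta}\equiv0$ on $[0,1]$ almost surely form a subspace containing the range of $B$. For such $w$, the drift $-\ip{Aw}{\Phi\eta}$ and the diffusion $-\ip{Cw}{\Phi\eta}$ of this process vanish as well. So the subspace is invariant under $A$ and $C$, and equals $\R^n$. At time $0$ this gives $\eta=0$.

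By It\^o's formula and Gronwall's inequality,
\begin{equation}\label{gron}
\E|x(\tau)|^2\le K\,\E|x(a)|^2+K\,\E\int_a^\tau(|f|^2+|g|^2),\qquad s\le a\le\tau\le(a+1)\wedge t.
\end{equation}
If $[a,a+1]\subset[s,t]$, let $x^a$ solve the equation with $f=g=0$ and $x^a(a)=x(a)$. The increments of $W$ after time $a$ are independent of $\mathscr F_a$. Using this, and \eqref{gron} for $x-x^a$, we get
\[
\E\ip{Gx(a)}{x(a)}=\E\int_a^{a+1}|B^\top x^a|^2\le2\,\E\int_a^{a+1}\big[|B^\top x|^2+|B^\top(x-x^a)|^2\big]\le K\int_a^{a+1}h.
\]
Since $G>0$, \eqref{gron} with $a=\tau-1$ now gives $\E|x(\tau)|^2\le K\int_{\tau-1}^\tau h$ for $\tau\ge s+1$. For $\tau<s+1$ we use \eqref{gron} with $a=s$. Integration in $\tau$ proves the lemma.
\end{proof}

\section{Main results}\label{sec-main}
The first two hypotheses are those of \cite{CL}, and the third is the one we add.

\medskip
\noindent\textbf{(H1)} ($L^2$-stabilizability) There are $\Theta_1\in\R^{m\times n}$ and $\Theta_2\in\R^{n\times n}$ such that every solution of $d\chi=(A+B\Theta_1+C\Theta_2)\chi\,dt+\Theta_2\chi\,dW$ with $\chi(0)\in\R^n$ satisfies $\E\int_0^\infty|\chi|^2dt<\infty$.

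\medskip
\noindent\textbf{(H2)} $Q$, $N$ and $R$ are positive definite.

\medskip
\noindent\textbf{(H3)} $U=\R^n$, that is, $\operatorname{rank}(B,AB,CB,A^2B,ACB,CAB,C^2B,\dots)=n$.
\medskip

The following fact belongs to the classical forward theory. It is \cite[Proposition 3.5]{SWY} for the system $[A,0;(B\ C),(0\ I_n)]$ with the weights $Q$ and $\operatorname{diag}(R,N)$.

\begin{lemma}\label{le-are}
Under (H1)--(H2), there is a unique $P\in\mathbb S^n_+$ such that
\[
PA+A^\top P+Q-PBR^{-1}B^\top P-PC(N+P)^{-1}C^\top P=0.
\]
\end{lemma}

Put $\Sigma=P^{-1}$ and $L=(N+P)^{-1}C^\top$. Multiplied by $\Sigma$ on both sides, the equation becomes
\begin{equation}\label{ARE}
\Sigma A^\top+A\Sigma+\Sigma Q\Sigma=BR^{-1}B^\top+CL.
\end{equation}
Since $L=(I_n+\Sigma N)^{-1}\Sigma C^\top$ and $PL=[C(I_n+\Sigma N)^{-1}]^\top$, the objects defined below are exactly those of \cite{CL}.

\medskip
\noindent\textbf{Problem (S).} Subject to $Ay+Bu+Cz+b=0$, minimize
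\[
F(y,z,u)=\frac12\big[\ip{Qy}{y}+\ip{(N+P)z}{z}+\ip{Ru}{u}\big]+\ip qy+\ip\bn z+\ip ru.
\]

\begin{lemma}\label{le-static}
Under (H1)--(H2), Problem (S) has a unique minimizer $(y^*,z^*,u^*)$ and a unique Lagrange multiplier $\lambda^*$. They are characterized by
\begin{equation}\label{KKT}
\begin{aligned}
Ay^*+Bu^*+Cz^*+b&=0,&\qquad Qy^*+A^\top\lambda^*+q&=0,\\
(N+P)z^*+C^\top\lambda^*+\bn&=0,& Ru^*+B^\top\lambda^*+r&=0.
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
If $A^\top\eta$, $B^\top\eta$ and $C^\top\eta$ all vanish, then \eqref{ARE} gives $\ip{Q\Sigma\eta}{\Sigma\eta}=0$, so $\eta=0$. Thus the constraint has full rank. As $F$ is strictly convex and coercive, the claim follows from the Lagrange multiplier rule.
\end{proof}

Let $V=F(y^*,z^*,u^*)$. Since $\xi$ may vary with $T$, we display the dependence on it through
\[
\kappa=1+\E|\xi|^2.
\]
In the next three theorems, the constants $K,\mu,\zeta>0$ are independent of $T$ and $\xi$. We begin with the weak turnpike property.

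\begin{theorem}\label{th-weak}
Under (H1)--(H3), for all $T>0$ and $t\in[0,T]$,
\[
|\E\bar Y_T(t)-y^*|+|\E\bar u_T(t)-u^*|+|\E\bar X_T(t)+\lambda^*|\le K\sqrt\kappa\,\big[e^{-\mu t}+e^{-\mu(T-t)}\big].
\]
\end{theorem}

The second theorem concerns the value. The bound stated in \cite{CL} is $K(T^{-1}+T^{-1/2})$.

\begin{theorem}\label{th-value}
Under (H1)--(H3), for all $T>0$,
\[
\Big|\frac1TV_T(\xi)-V\Big|\le\frac{K\kappa}{T}.
\]
\end{theorem}

For the strong turnpike property, let $X^*$ solve
\begin{equation}\label{Xstar}
dX^*=-(A^\top+Q\Sigma)X^*dt-P(LX^*+z^*)dW,\qquad X^*(0)=0,
\end{equation}
and define the reference processes
\[
\bar X^*=X^*-\lambda^*,\qquad\bar Y^*=-\Sigma X^*+y^*,\qquad\bar Z^*=LX^*+z^*,\qquad\bar u^*=R^{-1}B^\top X^*+u^*.
\]

\begin{theorem}\label{th-strong}
Under (H1)--(H3), for all $T>0$ and $t\in[0,T]$,
\[
\E|\bar Y_T(t)-\bar Y^*(t)|^2+\E|\bar u_T(t)-\bar u^*(t)|^2+\E|\bar X_T(t)-\bar X^*(t)|^2\le K\kappa\big[e^{-\zeta t}+e^{-\zeta(T-t)}\big].
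\]
The same bound holds for $\E\int_t^{(t+1)\wedge T}|\bar Z_T-\bar Z^*|^2d\tau$.
\end{theorem}

Hypothesis (H3) cannot be dropped.

\begin{example}\label{ex}
Take $n=m=1$, $A=-1$, $B=C=0$, $Q=N=R=1$, $b=q=\bn=r=0$ and $\xi=1$. Then (H2) holds, and (H1) holds with $\Theta_1=\Theta_2=0$. We have $\Sigma=2$, while the static solution, $V$ and the reference processes are all zero. For every control, however, $Y(t)=e^{T-t}$. Hence $\bar Y_T(T/2)=e^{T/2}$ and $V_T(\xi)=(e^{2T}-1)/4$. This contradicts each of Theorems 3.4, 3.5 and 3.6 of \cite{CL}.
\end{example}

The failure is not peculiar to $B=0$. It occurs for every uncontrollable system.

\begin{theorem}\label{th-nec}
Suppose that (H1)--(H2) hold and (H3) fails.

(i) There are $b,q,\bn,r$ and a constant $\xi\in\R^n$ for which neither \eqref{weak} nor \eqref{strong} holds with positive constants independent of $T$.

(ii) There are $b,q,\bn,r$ such that $V_T(0)\ge0>V$ for every $T>0$.
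\end{theorem}

\section{The turnpike property}
\subsection{Long time behavior of the homogeneous optimality system}
The difference $(x,y,z,v)$ of two solutions of \eqref{OS} satisfies
\begin{equation}\label{HS}
\left\{\begin{array}{l}
dy=[Ay+Bv+Cz]dt+z\,dW,\\
dx=[-A^\top x+Qy]dt+[-C^\top x+Nz]dW,\\
Rv=B^\top x.
\end{array}\right.
\end{equation}
The following theorem is the core of the paper.

\begin{theorem}\label{th-core}
Assume (H2)--(H3). There is a constant $K_0>0$, depending only on $A,B,C,Q,N,R$, with the following property. Let $(x,y,z,v)$ solve \eqref{HS} on $[0,T]$, and put $\cE(t)=\E|x(t)|^2+\E|y(t)|^2$. Then, for $0\le s\le t\le T$,
\begin{equation}\label{energy}
\max_{[s,t]}\cE+\int_s^t\big(\cE+\E|z|^2\big)d\tau\le K_0\big(\E|x(s)|^2+\E|y(t)|^2\big).
\end{equation}
Moreover, with $\zeta=1/K_0$,
\begin{equation}\label{decay}
\cE(t)\le K_0\,e^{-\zeta\min\{t,T-t\}}\big(\E|x(0)|^2+\E|y(T)|^2\big),\qquad t\in[0,T].
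\end{equation}
\end{theorem}
\begin{proof}
\textbf{Step 1. (Energy estimate)} Let $M$ be the maximum and $S$ the integral in \eqref{energy}; both are finite. Put $\delta=\E|x(s)|^2+\E|y(t)|^2$. In It\^o's formula for $\ip xy$, the terms containing $A$ and $C$ cancel, and
\[
D:=\E\int_s^t\big[\ip{Qy}{y}+\ip{Nz}{z}+\ip{Rv}{v}\big]d\tau=\E\ip{x(t)}{y(t)}-\E\ip{x(s)}{y(s)}\le2\sqrt{M\delta}.
\]
By (H2), $\E\int_s^t(|y|^2+|z|^2+|v|^2)d\tau\le KD$. Lemma \ref{le-obs}, with $f=Qy$, $g=Nz$ and $B^\top x=Rv$, then gives
\[
S\le K(\delta+D).
\]
By It\^o's formula, the derivatives of $\E|x|^2$ and $\E|y|^2$ are at most $K(\cE+\E|z|^2)$ in absolute value. Integrating the first forward from $s$ and the second backward from $t$, we find
\[
M\le\delta+KS.
\]
The three inequalities give $M+S\le K(\delta+\sqrt{M\delta})\le K\delta+M/2$, which proves \eqref{energy}.

\textbf{Step 2. (Exponential rate)} Fix $t$, let $d=\min\{t,T-t\}$, and set
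\[
\psi(\rho)=\cE(t)+\int_{t-\rho}^{t+\rho}\cE\,d\tau,\qquad0\le\rho\le d.
\]
On the interval $[t-\rho,t+\rho]$, estimate \eqref{energy} yields
\[
\psi(\rho)\le K_0\big[\cE(t-\rho)+\cE(t+\rho)\big]=K_0\,\psi'(\rho).
\]
Hence $\cE(t)=\psi(0)\le e^{-\zeta d}\psi(d)$. Bounding $\psi(d)$ by \eqref{energy} on $[0,T]$ gives \eqref{decay}.
\end{proof}

To apply this theorem, we check that the reference processes solve the optimality system.

\begin{lemma}\label{le-ref}
Under (H1)--(H2), the quadruple $(\bar X^*,\bar Y^*,\bar Z^*,\bar u^*)$ solves \eqref{OS} on $[0,\infty)$. Its mean is $(-\lambda^*,y^*,z^*,u^*)$ at every time, and its second moments are bounded.
\end{lemma}
\begin{proof}
By \eqref{Xstar}, the diffusion coefficient of $\bar X^*$ is $-P\bar Z^*$, so that of $\bar Y^*$ is $\bar Z^*$. The rest of \eqref{OS} follows from the four equations in \eqref{KKT}, with \eqref{ARE} used in the first line:
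\begin{align*}
A\bar Y^*+B\bar u^*+C\bar Z^*+b&=(-A\Sigma+BR^{-1}B^\top+CL)X^*=\Sigma(A^\top+Q\Sigma)X^*,\\
-A^\top\bar X^*+Q\bar Y^*+q&=-(A^\top+Q\Sigma)X^*,\\
-C^\top\bar X^*+N\bar Z^*+\bn&=-(N+P)(LX^*+z^*)+N\bar Z^*=-P\bar Z^*,\\
R\bar u^*+r&=B^\top X^*-B^\top\lambda^*=B^\top\bar X^*.
\end{align*}
The mean of $X^*$ solves a homogeneous linear ODE starting from zero, so $\E X^*=0$. By It\^o's formula, \eqref{ARE} and the inequality $CL=L^\top(N+P)L\ge L^\top PL$,
\begin{align*}
\frac d{dt}\E\ip{\Sigma X^*}{X^*}&=-\E\ip{(\Sigma Q\Sigma+BR^{-1}B^\top+CL-L^\top PL)X^*}{X^*}+\ip{Pz^*}{z^*}\\
&\le-c\,\E\ip{\Sigma X^*}{X^*}+\ip{Pz^*}{z^*},
\end{align*}
where $c>0$ is chosen so that $\Sigma Q\Sigma\ge c\Sigma$. Thus $\E\ip{\Sigma X^*}{X^*}\le\ip{Pz^*}{z^*}/c$ at all times.
\end{proof}

Until the end of Section \ref{sec-strong}, we assume (H1)--(H3) and take
\[
(x,y,z,v)=(\bar X_T-\bar X^*,\ \bar Y_T-\bar Y^*,\ \bar Z_T-\bar Z^*,\ \bar u_T-\bar u^*).
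\]
By Lemmas \ref{le-opt} and \ref{le-ref}, this solves \eqref{HS} with $x(0)=\lambda^*$ and $y(T)=\xi-\bar Y^*(T)$. In particular $\E|x(0)|^2+\E|y(T)|^2\le K\kappa$. We apply \eqref{decay}, and then \eqref{energy} on $[t,(t+1)\wedge T]$, to obtain
\begin{equation}\label{main}
\cE(t)+\int_t^{(t+1)\wedge T}\big(\cE+\E|z|^2\big)d\tau\le K\kappa\big[e^{-\zeta t}+e^{-\zeta(T-t)}\big],\qquad t\in[0,T].
\end{equation}

\subsection{The weak turnpike property}
\begin{proof}[Proof of Theorem \ref{th-weak}]
By Lemma \ref{le-ref}, the left-hand side equals $|\E y(t)|+|\E v(t)|+|\E x(t)|$. Since $v=R^{-1}B^\top x$, this is at most $K\sqrt{\cE(t)}$. Now use \eqref{main} and take $\mu=\zeta/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-value}]
It\^o's formula for $\ip{\bar X_T}{\bar Y_T}$ and \eqref{OS} give
\[
\E\ip{\bar X_T(T)}{\xi}=\E\int_0^T\big[\ip{Q\bar Y_T+q}{\bar Y_T}+\ip{N\bar Z_T+\bn}{\bar Z_T}+\ip{R\bar u_T+r}{\bar u_T}+\ip b{\bar X_T}\big]dt.
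\]
This eliminates the quadratic terms from the cost. With the linear form $\ell(X,Y,Z,u)=\ip qY+\ip\bn Z+\ip ru-\ip bX$, we get
\[
2V_T(\xi)=\E\ip{\bar X_T(T)}{\xi}+\E\int_0^T\ell(\bar X_T,\bar Y_T,\bar Z_T,\bar u_T)\,dt.
\]
Similarly, pair the last three equations of \eqref{KKT} with $y^*,z^*,u^*$, add, and use the first. The result is $2V=\ell(-\lambda^*,y^*,z^*,u^*)$. By Lemma \ref{le-ref}, it follows that
\[
2\big(V_T(\xi)-TV\big)=\E\ip{\bar X^*(T)+x(T)}{\xi}+\E\int_0^T\ell(x,y,z,v)\,dt.
\]
The first term is at most $K\kappa$ in absolute value, by Lemma \ref{le-ref} and \eqref{main}. For the second, cut $[0,T]$ at the integers $j$, and apply the Cauchy--Schwarz inequality and \eqref{main} on each piece. Its absolute value is at most
\[
K\sqrt\kappa\sum_{0\le j<T}\big[e^{-\zeta j/2}+e^{-\zeta(T-j)/2}\big]\le K\kappa.\qedhere
\]
\end{proof}

\subsection{The strong turnpike property}\label{sec-strong}
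\begin{proof}[Proof of Theorem \ref{th-strong}]
Since $\E|v(t)|^2\le K\,\E|x(t)|^2$, both assertions are contained in \eqref{main}.
\end{proof}

\subsection{Necessity of controllability}
Nothing in this subsection is needed for the preceding proofs.

\begin{proof}[Proof of Theorem \ref{th-nec}]
Let $\Pi\ne0$ be the orthogonal projection onto $U^\perp$. Then $\Pi B=0$, $\Pi A=\Pi A\Pi$ and $\Pi C=\Pi C\Pi$. For a constant $\xi$ and any control, $(\Pi Y,\Pi Z)$ therefore solves a linear BSDE with deterministic data and no control. By uniqueness, $\Pi Z=0$, and $\eta=\Pi Y$ is the solution of the ODE
\begin{equation}\label{ode}
\dot\eta=\Pi A\eta+\Pi b,\qquad\eta(T)=\Pi\xi.
\end{equation}
For a vector $w\in\R^n$ to be chosen, take
\[
b=-Cw,\qquad\bn=-(N+P)w,\qquad q=0,\qquad r=0.
\]
By \eqref{KKT}, $(y^*,z^*,u^*,\lambda^*)=(0,w,0,0)$, and so $V=-\frac12\ip{(N+P)w}{w}$.

(i) By Lemma \ref{le-ref} and Jensen's inequality, \eqref{strong} implies \eqref{weak}. In turn, \eqref{weak} implies that $\eta=\Pi\,\E\bar Y_T$ tends to zero uniformly on $[T/2,T/2+1]$ as $T\to\infty$. We choose $w$ and $\xi$ so that this is impossible.

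If $\Pi C\ne0$, take $\xi=0$ and $w$ with $\Pi b\ne0$. Integrating \eqref{ode} over $[T/2,T/2+1]$ and letting $T\to\infty$ would give $\Pi b=0$, a contradiction.

If $\Pi C=0$, take $w=0$ and $0\ne\xi\in U^\perp$. The function $p(t)=e^{tA^\top}\xi$ stays in $U^\perp$, where $B^\top$ and $C^\top$ vanish. By \eqref{ARE}, $\frac d{dt}\ip{\Sigma p}{p}=-\ip{Q\Sigma p}{\Sigma p}\le0$, so $p$ is bounded on $[0,\infty)$. By \eqref{ode}, $\ip{p(T-t)}{\eta(t)}$ is constant in $t$. Hence $\ip{p(T/2)}{\eta(T/2)}=|\xi|^2$, and $\eta(T/2)$ cannot tend to zero.

(ii) Take $\xi=0$, and choose $w$ so that $0\ne\bn\in U^\perp$. Since $\Pi Z=0$, we have $\ip\bn Z=0$ for every control. All linear terms of the cost then vanish, so $V_T(0)\ge0>V$.
\end{proof}

\begin{remark}\label{gap}
The proof in \cite{CL} relies on the assertion, in Lemma 2.1(iii) and Theorem 4.1 there, that the solution of
\[
\dot\Sigma_T=\Sigma_TA^\top+A\Sigma_T+\Sigma_TQ\Sigma_T-BR^{-1}B^\top-C\Sigma_T(I_n+N\Sigma_T)^{-1}C^\top,\qquad\Sigma_T(T)=0,
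\]
is positive definite for $t<T$. If $\Sigma_T$ is symmetric and $\Pi\Sigma_T=0$, then the right-hand side has the same two properties. Uniqueness for ODEs gives $\Pi\Sigma_T\equiv0$. So the assertion can hold only under (H3), and our hypotheses exclude no case in which that argument applies.
\end{remark}

\end{document}
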